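# Minimax Entropy Rate Estimation for Markov Chains with Continuous Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately the entropy rate of a Markov chain on a compact subset of $\mathbb R^d$ can be estimated from $N$ consecutive states. Suppose that the transition density is Lipschitz and bounded away from zero, and that the support has finite surface area and satisfies a local volume condition. Zhao and Lai obtained a mean square error of order $N^{-2/(d+2)}\ln^2N$ for $d\le2$ and $N^{-1/d}$ for $d>2$. Under the same assumptions, and without knowing the support, we attain $N^{-4/(d+2)}+N^{-1}$. More generally, for a given Hölder exponent $s>0$ we attain $N^{-4s_*/(2s_*+d)}+N^{-1}$, where $s_*=s$ if the support is known and $s_*=\min(s,1)$ if it is not. These rates are minimax optimal when the constants in the assumptions admit the unit cube and certain perforated cubes. For $s_*>d/2$, our estimators are also asymptotically normal and efficient.**

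## I. Introduction

The entropy rate measures how much uncertainty remains in the next state of a process once its past is known. It serves as a benchmark for prediction and compression, and as a measure of complexity for time series. The law of the process is rarely available, so this quantity usually has to be estimated from one trajectory.

For Markov chains on a finite alphabet, the problem is well understood. The plug-in estimator was analyzed in [2], [3], and the optimal sample complexity for large alphabets was found in [4].

Much less is known for continuous distributions. Zhao and Lai [1] proposed the Bin-KL estimator, which bins the current state and applies a nearest neighbor entropy estimator to the next state. For a Lipschitz kernel bounded away from zero on a regular compact support, they proved that its mean square error is at most of order

$$N^{-\frac{2}{d+2}}\ln^2N\quad(d\le2),\qquad N^{-\frac1d}\quad(d>2).\tag{1}$$

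They gave no lower bound, and we know of no later improvement of (1). Young and Dunson [5] bounded the bias of nearest neighbor estimators for mixing sequences, but their target is the marginal entropy.

The theory for independent samples indicates what to aim for. For an $s$-smooth density bounded away from zero on a known cube in dimension $d'$, the optimal mean square error of entropy estimation is $N^{-8s/(4s+d')}+N^{-1}$ [6]–[10]. The rate is slower if the density may vanish [11]. Setting $d'=2d$ suggests a rate for Markov chains, but two obstacles remain. First, the transitions are dependent. Second, their density jumps at the boundary of the support, which may be irregular and unknown. Such jumps dominate the bias of nearest neighbor estimators [12], and methods that deal with an unknown boundary, such as [13], [14], require more regularity than finite surface area.

In this paper we determine the minimax rate under the assumptions of [1], and under their extension to every Hölder exponent. We use two estimators.

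The first, called the Cubic method, is for a known support. It corrects a pilot estimate by the quadratic and cubic terms of a Taylor expansion. This idea, including the truncation of the cubic term at a coarser resolution, comes from the independent case [7]–[10]. We give a version that works for Markov data on irregular supports and loses no logarithmic factor.

The second, called the Cubic-Collision method, does not use the support. It writes the entropy rate as a marginal entropy minus a mutual information. In the mutual information, the empirical marginal can replace Lebesgue measure, and the boundary then plays no role. The boundary therefore has to be handled only in dimension $d$, rather than $2d$. There we count collisions at several scales and combine the resulting confidence bounds, in the spirit of Lepski's method [15].

We also prove matching lower bounds. They show that, under our assumptions, ignorance of the support does not change the rate for Lipschitz kernels, but removes the benefit of any further smoothness. To our knowledge, these are the first minimax rates for the entropy rate of a continuous-state chain.

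## II. Preliminaries

Let $X_1,\dots,X_N$ be a time homogeneous Markov chain on a compact set $S\subset\mathbb R^d$, with transition density $p(x,y)$ and an arbitrary initial distribution. Let $\pi$ be the stationary density, and let $P$ be the stationary law of a transition $Z_i=(X_i,X_{i+1})$. We write $V$ for volume and $\mu\phi$ for $\int\phi\,d\mu$. A function on $S$ is also regarded as a function of the first coordinate on $S^2$. In particular, $P(A)=\int_A\pi$ for $A\subset S$.

With $h_p(x)=-\int_Sp(x,y)\ln p(x,y)\,dy$ and $(X,Y)\sim P$, the entropy rate is

$$\bar h=Ph_p=-P\ln p=h(X,Y)-h(X)=h(X)-I(X;Y).\tag{2}$$

Let $T\phi(x)=\int_Sp(x,y)\phi(y)\,dy$, and define

$$G=\sum_{j\ge0}T^j(h_p-\bar h),\qquad \kappa(x,y)=-\ln p(x,y)-\bar h+G(y)-G(x),\qquad\sigma^2=P\kappa^2.\tag{3}$$

The series converges uniformly under the assumptions of Section IV. Since $G-TG=h_p-\bar h$, we have $\int_S p(x,y)\kappa(x,y)\,dy=0$ for every $x\in S$.

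## III. Proposed Methods

Both methods take a smoothness parameter $s$ as input. Put $\ell=\lceil s\rceil-1$. Let $t$ be the largest power of two not exceeding $N^{-1/(2s+d)}$, and set

$$\epsilon=t^s,\qquad\Lambda=\lceil\ln^2N\rceil,\qquad n=\lfloor (N-1)/5\rfloor-\Lambda,\qquad\text{so that}\quad nt^d\asymp\epsilon^{-2}.\tag{4}$$

Cut the transitions into five consecutive runs of length $n+\Lambda$, and drop the first $\Lambda$ transitions of each run. This leaves five blocks, with empirical measures $P_1,\dots,P_5$.

Each method produces a number $\tilde h$. We set it to zero if it is undefined, and clip it to $[-N,N]$. The final estimate $\hat h$ is the average of these values over the five cyclic relabelings of the blocks.

We use nested cells, built as in [16], at the scales

$$t_1=t,\qquad t_2=t^{3/4},\qquad t_3=t^{1/2}.$$

Let $C_0=S$ if the support is known. Otherwise, let $C_0$ be the set of first coordinates in block 4. For $j=1,2,3$, let $C_j$ be a maximal $t_j$-separated subset of $C_{j-1}$, chosen by a fixed rule. Move a point of $S$ to its nearest point in $C_1$, from there to the nearest point in $C_2$, and from there to the nearest point in $C_3$, breaking ties by a fixed order. A *level-$j$ cell* of $S$ consists of the points that reach the same element of $C_j$. A level-$j$ cell of $S^2$ is a product of two such cells.

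### A. Cubic Method

Let $k\in\{1,2\}$, let $\nu$ be a reference measure on $S^k$, and let $f=dP/d\nu$. For $k=1$, we use the first marginals of $P$ and $P_i$. Suppose that $g$ is another probability density with respect to $\nu$, and that $f$ and $g$ are bounded above and away from zero. With $v=f-g$, Taylor's formula gives

$$P\ln\frac fg=\frac12\int\frac{v^2}{g}d\nu-\frac16\int\frac{v^3}{g^2}d\nu+O(\|v\|_\infty^4).\tag{5}$$

We estimate the two integrals at different resolutions. Let $\mathcal V_j$ be the space of functions that are polynomials on each level-$j$ cell of $S^k$, of degree at most $2\ell$ for $j=1,2$ and at most $\ell$ for $j=3$. Define the pilot $g\in\mathcal V_3$ by

$$\int g\phi\,d\nu=P_5\phi\qquad\text{for all }\phi\in\mathcal V_3.$$

Taking $\phi=1$ shows that $\int g\,d\nu=1$. If $\inf g>0$, define $v_{ij}\in\mathcal V_j$, for $i=1,2,3$ and $j=1,2$, by

$$\int(g+v_{ij})\,\phi\,g^{-j}d\nu=P_i(\phi g^{-j})\qquad\text{for all }\phi\in\mathcal V_j.\tag{6}$$

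Our estimate of $-P\ln f$ is

$$\hat H_k(\nu)=-P_1\ln g-\frac12\int\frac{v_{11}v_{21}}{g}d\nu+\frac16\int\frac{v_{12}v_{22}v_{32}}{g^2}d\nu.\tag{7}$$

When $S$ is known, we take $\nu$ to be Lebesgue measure and put

$$\tilde h=\hat H_2(V)-\hat H_1(V).\tag{8}$$

### B. Cubic-Collision Method

Suppose now that $S$ is unknown. We replace $s$ by $\min(s,1)$ throughout, so that $\ell=0$. Then $g$ and $v_{ij}$ are constant on level-1 cells, and (7) depends on $\nu$ only through the masses of those cells. We estimate $-I(X;Y)$ by $\hat H_2(\mu_5\otimes\mu_5)$, where $\mu_5$ is the first marginal of $P_5$.

For $h(X)$ we need an estimate of $\pi$ that remains accurate near the boundary. If $\pi$ equals a constant $c$ on $U\cap S$, then $\int_{U\cap S}\pi^2/\int_{U\cap S}\pi=c$, whatever the shape of $U\cap S$. The numerator can be estimated by counting collisions in small cubes. Cubes cut by the boundary can only bias this count downward, which suggests taking the largest of several lower confidence bounds.

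Let $\mathcal D_r$ be the grid of half-open dyadic cubes of side $r$, and let $Q_r(x)$ be the one containing $x$. For each power of two $b\in[t,1]$, let:

- $U_b(x)$ be the union of $Q_b(x)$ and its $3^d-1$ neighbors;
- $r_b$ be the largest power of two not exceeding $t^{2+2s/d}/b$;
- $\lambda_b=\Lambda^2b^s$.

Define

$$K_b(x)=r_b^{-d}\sum_{Q\in\mathcal D_{r_b},\,Q\subset U_b(x)}P_4(Q)P_5(Q),\qquad q_b(x)=\frac{K_b(x)-\lambda_bb^d}{P_5(U_b(x))},$$

with $q_b(x)=0$ if the denominator vanishes. The pilot is

$$q(x)=\max\Big\{t^{-d}P_5(Q_t(x)),\ \max_bq_b(x)\Big\}.\tag{9}$$

It is constant on the cubes of $\mathcal D_t$. We estimate $h(X)$ by

$$\hat h_\pi=-P_1\ln q+1-t^{-2d}\sum_{Q\in\mathcal D_{t^2}}\frac{P_1(Q)P_2(Q)}{q(Q)},\tag{10}$$

where terms with a zero numerator are omitted. Finally,

$$\tilde h=\hat h_\pi+\hat H_2(\mu_5\otimes\mu_5).\tag{11}$$

This method is computed from counts alone. It uses neither $S$ nor any of the constants in Assumption 1 below, apart from $s$.

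## IV. Convergence Analysis

**Assumption 1.** *For positive constants $s,D,A_S,f_L,f_U,L,R,\alpha$, and with $\ell=\lceil s\rceil-1$:*

*(a) $S$ has diameter at most $D$ and perimeter at most $A_S$.*

*(b) $f_L\le p\le f_U$ on $S^2$.*

*(c) $p$ extends to a function on $\mathbb R^{2d}$ bounded by $f_U$ in absolute value. Its partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.*

*(d) $V(B(x,r)\cap S)\ge\alpha V(B(x,r))$ for all $x\in S$ and $r\le R$.*

Perimeter in (a) is meant in the sense of De Giorgi. It never exceeds the $(d-1)$-dimensional Hausdorff measure of $\partial S$ [17], so (a) holds whenever the usual surface area is at most $A_S$.

For $s=1$, Assumption 1 follows from the assumptions of [1]. Indeed, a Lipschitz kernel satisfies $p\le1/V(S)+LD$, condition (d) bounds $V(S)$ from below, and a bounded Lipschitz function extends to the whole space with the same bounds. Note also that (c) for $s>1$ implies (c) for $s=1$, with a different $L$.

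Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the constants in Assumption 1.

**Theorem 1.** *Let Assumption 1 hold. If $S$ is known, use the Cubic method and put $s_*=s$. Otherwise, use the Cubic-Collision method and put $s_*=\min(s,1)$. For every initial distribution,*

$$\mathbb E[(\hat h-\bar h)^2]\lesssim N^{-\frac{4s_*}{2s_*+d}}+\frac1N.\tag{12}$$

*If $s_*>d/2$, then $N\,\mathbb E[(\hat h-\bar h)^2]-\sigma^2\to0$ uniformly over the class, and $\sqrt N(\hat h-\bar h)$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

In particular, under the assumptions of [1], the bound (1) improves to $N^{-1}$ for $d\le2$ and to $N^{-4/(d+2)}$ for $d>2$. The next theorem shows that no estimator does better.

**Theorem 2.** *(i) Suppose that $f_L<1<f_U$, $D\ge\sqrt d$, $A_S\ge4d$, $R\le1$ and $\alpha\le\alpha_d$, where $\alpha_d>0$ depends only on $d$. For large $N$,*

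$$\inf_{\hat h}\ \sup\ \mathbb E[(\hat h-\bar h)^2]\gtrsim N^{-\frac{4s_*}{2s_*+d}}+\frac1N.\tag{13}$$

*This holds with $s_*=s$ when the supremum is over stationary chains satisfying Assumption 1 on the known support $[0,1]^d$. It holds with $s_*=\min(s,1)$ when the support also varies and is unknown.*

*(ii) Let $(S,p)$ satisfy Assumption 1 with any constants. For small $|\tau|$, the kernel $p_\tau=p(1+\tau\kappa)$ satisfies Assumption 1 with $f_L,f_U,L$ changed by $O(|\tau|)$. If $\bar h_\tau$ is its entropy rate and $X_1\sim\pi$, then*

$$\lim_{c\to\infty}\liminf_{N\to\infty}\ \inf_{\hat h}\sup_{|\tau|\le c/\sqrt N}N\,\mathbb E_\tau[(\hat h-\bar h_\tau)^2]\ge\sigma^2.\tag{14}$$

The series in (3) converges uniformly in $\tau$, so $\sigma^2$ is continuous along this family. Hence our estimators attain (14) when $s_*>d/2$.

The idea behind Theorem 1 is to compare $\hat h$ with the average of $-\ln p(Z_i)$, which one would use if $p$ were known. This average contributes the term $1/N$. Each remaining bias is of order $\epsilon^2$. The pilot has error $\epsilon^{1/2}$, so the remainder in (5) is of order $\epsilon^2$. The quadratic term has bias $t_1^{2s}=\epsilon^2$, and the cubic term has bias $t_3^st_2^{2s}=\epsilon^2$. The choice of $t$ balances these against the standard deviation $t^{-d}/n$ of the quadratic term.

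An unknown boundary adds a bias of order $t^2$ in (10). This is at most $\epsilon^2$ exactly when $s\le1$, which explains the role of Lipschitz smoothness. The proofs are in the appendices.

## V. Comparison of Rates

Table I lists the exponent $\beta$ in the mean square error bound $N^{-\beta}$. These are proved exponents, and we report no simulations. The logarithmic factor in (1) is ignored. The last two columns are optimal by Theorem 2.

| $d$ | Bin-KL bound [1], $s=1$ | $s=1$, or unknown support with any $s\ge1$ | Known support, $s=2$ |
|---|---|---|---|
| 1 | 2/3 | 1 | 1 |
| 2 | 1/2 | 1 | 1 |
| 3 | 1/3 | 4/5 | 1 |
| 4 | 1/4 | 2/3 | 1 |
| 10 | 1/10 | 1/3 | 4/7 |

TABLE I. Convergence exponents of the mean square error.

It was suggested in [1] that smoother kernels might allow faster rates. The table confirms this for a known support. When the support is unknown and is constrained only by (a) and (d), the rate stops improving at $s=1$.

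## VI. Conclusion

We have found the minimax rate of entropy rate estimation for Hölder kernels bounded away from zero, on known and unknown compact supports satisfying Assumption 1. We have also found the optimal constant when $s_*>d/2$. Our estimators take the smoothness as an input. Adaptation to unknown smoothness, and kernels that may vanish, are not covered here.

## Appendix A: Preliminary Lemmas

In Appendices A–D we write $s$ for $s_*$ and assume that $N$ is large. For bounded $N$, (12) holds because of the clipping. Norms $\|\cdot\|_2$ are taken with respect to Lebesgue measure on $S$ or $S^2$.

The identity $\pi(y)=\int_S\pi(x)p(x,y)\,dx$ shows that $f_L\le\pi\le f_U$ on $S$. It also shows that $\pi$ has an extension with the smoothness in (c). The same smoothness then holds for $\pi(x)p(x,y)$. Moreover, $1/f_U\le V(S)\le1/f_L$.

Put $\gamma=f_L/f_U$. Since $p(x,y)\ge\gamma\pi(y)$, the law of $X_{i+j}$ given $X_i$ is within $(1-\gamma)^j$ of $\pi$ in total variation. The joint law of the five blocks is therefore within $5(1-\gamma)^\Lambda$ of that of five independent stationary blocks.

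**In Appendices A–C, the blocks are taken to be independent and stationary.** We return to the actual chain in Appendix D.

Call an event *likely* if its complement has probability $O(N^{-a})$ for every fixed $a$, uniformly over the class. An intersection of polynomially many uniformly likely events is likely. Write $\xi_i=P_i-P$. Our goal is the following bound.

**Proposition 1.** *For both methods there is a likely event $\mathcal E$, determined by blocks 4 and 5, on which $\tilde h$ is defined and for which*

$$\mathbb E\big[\mathbf 1_{\mathcal E}(\tilde h+P_1\ln p)^2\big]\lesssim\epsilon^4+\epsilon/n.$$

We begin with a Bernstein bound, proved by the standard martingale decomposition.

**Lemma 1.** *For bounded $\phi$ on $S^2$, $\mathbb E(\xi_i\phi)^2\lesssim\|\phi\|_2^2/n$. For $z\ge1$, with probability at least $1-4e^{-z}$,*

$$|\xi_i\phi|\lesssim\|\phi\|_2\sqrt{z/n}+\|\phi\|_\infty z/n.$$

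*Proof.* We may assume that $P\phi=0$. Treat the odd and the even transitions separately. Each subsequence $W_1,\dots,W_{n'}$ is a stationary chain, which we extend to include $W_0$. Its transition density from $(x,y)$ to $(x',y')$ is $p(y,x')p(x',y')$. Hence its kernel $M$ satisfies $\gamma P\le M(w,\cdot)\le\gamma^{-1}P$.

It follows that $\|M^j\phi\|_\infty\le\gamma^{-1}(1-\gamma)^{j-1}P|\phi|$ for $j\ge1$. Thus $\Phi=\sum_{j\ge1}M^j\phi$ satisfies $\|\Phi\|_\infty\lesssim\|\phi\|_2$, and

$$\sum_{j=1}^{n'}\phi(W_j)=\sum_{j=1}^{n'}\big[\phi(W_j)+\Phi(W_j)-\Phi(W_{j-1})\big]+\Phi(W_0)-\Phi(W_{n'}).$$

The bracketed terms are martingale differences. They are $O(\|\phi\|_\infty)$, and their conditional variances are $O(\|\phi\|_2^2)$. Orthogonality gives the variance bound.

Freedman's inequality [18] states that a martingale with increments bounded by $a$ and total conditional variance at most $w$ exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2w+2ay/3))$. This gives the tail bound. ∎

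We record two consequences of Lemma 1 and (4). If $|\phi|\lesssim1$ and $\phi$ is supported on a subset of $S$ of volume $O(b^d)$, with $b\ge t$, then it is likely that

$$|\xi_i\phi|\lesssim\sqrt\Lambda\,\epsilon\,b^d.\tag{15}$$

Next, let $\mathcal F$ be a fixed family of $O(t^{-d})$ subsets of $S$, each of volume $O(t^d)$. Integrating the tail bound gives $\mathbb E\,\xi_5(A)^4\lesssim(\epsilon t^d)^4$ for $A\in\mathcal F$. By Minkowski's inequality,

$$\Xi(\mathcal F):=t^{-d}\sum_{A\in\mathcal F}\xi_5(A)^2\qquad\text{satisfies}\qquad\mathbb E\,\Xi(\mathcal F)^2\lesssim\epsilon^4.\tag{16}$$

Sets and functions built from block 4 may be used in these bounds for block 5, by conditioning.

**Lemma 2.** *On a likely event determined by blocks 4 and 5, the following hold for $k=1,2$.*

*(i) Every level-$j$ cell $A$ of $S^k$ has diameter $O(t_j)$ and volume $\asymp t_j^{kd}$.*

*(ii) For such a cell and every polynomial $\phi$ of degree at most $2\ell$, $\sup_A\phi^2\lesssim t_j^{-kd}\int_A\phi^2$.*

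*(iii) For every $\phi\in\mathcal V_3$ supported on one cell, $|\xi_5\phi|\lesssim\sqrt{\Lambda/n}\,\|\phi\|_2$.*

*Proof.* Take a maximal $t/2$-separated subset of $S$. By (b) and (d), each ball of radius $t/2$ around one of its points has $P$-mass $\gtrsim t^d$. By (15), it is likely that each of these balls contains a sample from block 4. Then $C_0$ is $t$-dense in $S$, which is trivially true for a known support.

For large $N$ we have $2t_{j-1}\le t_j/4$. By induction on $j$, each $x\in S$ ends within $2t_j$ of its starting point after $j$ moves. If $|x-c|<t_j/4$ for some $c\in C_j$, then the position before the $j$th move is at distance less than $t_j/2$ from $c$, so the move ends at $c$. The cell of $c$ thus contains $S\cap B(c,t_j/4)$ and lies within distance $2t_j$ of $c$. Now (i) follows from (d).

For (ii), rescale a ball of radius $O(t_j)$ containing $A$ to the unit ball. The image of $A$ has volume at least some constant $c_0>0$. The polynomials of degree at most $2\ell$ with supremum norm one on the ball form a compact set, and each has a null zero set. Hence there is $c_1>0$ such that each of them is smaller than $c_1$ in absolute value on a set of volume at most $c_0/2$. This proves (ii).

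For (iii), take a Lebesgue-orthonormal polynomial basis on each level-3 cell. By (ii), its elements are $O(t^{-d/2})$. Apply Lemma 1 to each of them with $z=\Lambda$, and note that $t^{-d/2}\sqrt{\Lambda/n}\asymp\sqrt\Lambda\,\epsilon\to0$. ∎

Consider any measure on $S^k$ with Lebesgue density $\asymp1$. By (i) and (ii), the orthogonal projection $\Pi$ onto $\mathcal V_j$ under this measure has a kernel $\mathcal K(z,z')$ that is $O(t_j^{-kd})$ and vanishes unless $z,z'$ share a cell. Consequently,

$$\|\Pi\phi\|_\infty\lesssim\|\phi\|_\infty,\qquad\|\mathcal K(z,\cdot)\|_2^2\lesssim t_j^{-2d}.\tag{17}$$

## Appendix B: Analysis of the Cubic Method

**Lemma 3.** *Fix blocks 4 and 5 in the event of Lemma 2. Let $\nu$ have Lebesgue density $\asymp1$ on $S^k$. Suppose that, for $j=1,2,3$, the function $f=dP/d\nu$ is within $O(t_j^s)$, in supremum norm, of a function that is a polynomial of degree at most $\ell$ on each level-$j$ cell. Then $g\asymp1$, and the expectation over blocks 1–3 satisfies*

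$$\mathbb E\big(\hat H_k(\nu)+P_1\ln f\big)^2\lesssim\epsilon^4+\epsilon/n.$$

*Proof.* **The pilot.** Let $\Pi_3$ be the projection onto $\mathcal V_3$ in $L^2(\nu)$. By (17), $\|f-\Pi_3f\|_\infty\lesssim t_3^s=\epsilon^{1/2}$.

Let $\phi$ be the restriction of $g-\Pi_3f$ to one cell. Then $\int\phi^2d\nu=\xi_5\phi$, so Lemma 2(iii) gives $\|\phi\|_2\lesssim\sqrt{\Lambda/n}$. By Lemma 2(ii), $\|\phi\|_\infty\lesssim\sqrt\Lambda\,\epsilon$. Therefore $v=f-g$ satisfies $\|v\|_\infty\lesssim\epsilon^{1/2}$. Since $f\asymp1$, also $g\asymp1$.

**The bias.** For $j=1,2$, let $\Pi_j$ be the projection onto $\mathcal V_j$ in $L^2(g^{-j}\nu)$, and put $\bar v_j=\Pi_jv$. By (17), $\|\bar v_j\|_\infty\lesssim\epsilon^{1/2}$. Since the cells are nested, $g\in\mathcal V_1$, and so

$$\int\frac{v^2-\bar v_1^2}{g}d\nu=\int\frac{(f-\Pi_1f)^2}{g}d\nu\lesssim\epsilon^2.$$

For the cubic term, write $v=\varphi+u$. Here $\varphi$ has degree at most $\ell$ on each level-2 cell, $\|u\|_\infty\lesssim\epsilon^{3/4}$, and $\|\varphi\|_\infty\lesssim\epsilon^{1/2}$. Then $\bar v_2=\varphi+\Pi_2u$, and expanding both cubes gives

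$$\int\frac{v^3-\bar v_2^3}{g^2}d\nu=3\int\frac{\varphi^2(u-\Pi_2u)}{g^2}d\nu+O(\epsilon^2).$$

The integral on the right vanishes because $\varphi^2\in\mathcal V_2$. Combining these estimates with (5) and (7),

$$\hat H_k(\nu)+P_1\ln f=\xi_1\ln\frac fg-\frac12\int\frac{v_{11}v_{21}-\bar v_1^2}{g}d\nu+\frac16\int\frac{v_{12}v_{22}v_{32}-\bar v_2^3}{g^2}d\nu+O(\epsilon^2).\tag{18}$$

**The random terms.** By Lemma 1, the first term of (18) has second moment $O(\epsilon/n)$. Put $\eta_{ij}=v_{ij}-\bar v_j$. By (6) and Lemma 1, every fixed $\phi\in L^2(S^k)$ satisfies

$$\int\eta_{ij}\phi\,g^{-j}d\nu=\xi_i(g^{-j}\Pi_j\phi),\qquad\mathbb E\Big(\int\eta_{ij}\phi\,g^{-j}d\nu\Big)^2\lesssim\frac{\|\phi\|_2^2}{n}.\tag{19}$$

Taking $\phi=\mathcal K(z,\cdot)$ and using (17) gives $\mathbb E\,v_{ij}(z)^2\lesssim\epsilon+t_j^{-2d}/n$ for every $z$. Now write

$$v_{11}v_{21}-\bar v_1^2=\eta_{11}v_{21}+\eta_{21}\bar v_1,$$

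$$v_{12}v_{22}v_{32}-\bar v_2^3=\eta_{12}v_{22}v_{32}+\eta_{22}\bar v_2v_{32}+\eta_{32}\bar v_2^2.$$

The factors in each product depend on different blocks. Apply (19) to the $\eta$ factor, conditionally on the others. By independence and (4), the two integrals in (18) have second moments bounded, up to constants, by

$$\frac1n\Big(\epsilon+\frac{t^{-2d}}n\Big)\asymp\frac\epsilon n+\epsilon^4\qquad\text{and}\qquad\frac1n\Big(\epsilon+\frac{t^{-3d/2}}n\Big)^2\asymp\frac{\epsilon^2}n+\epsilon^6,$$

respectively. ∎

*Proof of Proposition 1 for a known support.* Take $\nu$ to be Lebesgue measure. Then $f=\pi(x)p(x,y)$ for $k=2$, and $f=\pi$ for $k=1$. Taylor polynomials of their extensions provide the approximations required in Lemma 3. Subtracting the two resulting expansions proves the claim, since $P_1\ln(\pi p)-P_1\ln\pi=P_1\ln p$. ∎

## Appendix C: Analysis of the Cubic-Collision Method

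Here $s\le1$, so $t\le\epsilon$.

### A. The Mutual Information

For $x$ in a level-1 cell $A$ of $S$, define $\rho(x)=P(A)/P_5(A)$. By Lemma 2 and (15), it is likely that $\|\rho-1\|_\infty\lesssim\sqrt\Lambda\,\epsilon$.

Let $\nu_0$ have density $\pi/\rho$ on $S$. It gives each level-1 cell the same mass as $\mu_5$ does. Hence

$$\hat H_2(\mu_5\otimes\mu_5)=\hat H_2(\nu_0\otimes\nu_0).$$

The measure $\nu=\nu_0\otimes\nu_0$ has Lebesgue density $\asymp1$, and

$$f=\frac{dP}{d\nu}=\rho(x)\rho(y)\frac{p(x,y)}{\pi(y)}.$$

The last factor is $s$-Hölder on $S^2$. Since $\rho$ is constant on level-1 cells, $f$ oscillates by $O(\epsilon)$ on each of them. On a cell of level $j=2,3$, it oscillates by $O(t_j^s+\sqrt\Lambda\,\epsilon)=O(t_j^s)$. Thus Lemma 3 applies.

It remains to remove $\rho$. Let $\mathcal F$ be the family of level-1 cells of $S$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so

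$$0\le P\ln\rho\le\sum_{A\in\mathcal F}\frac{\xi_5(A)^2}{P_5(A)}\lesssim\Xi(\mathcal F).$$

By Lemma 1, $P_1\ln\rho$ has conditional variance $O(\Lambda\epsilon^2/n)=O(\epsilon/n)$.

The empirical averages of a bounded function over the first and the second coordinates of a block differ by $O(1/n)$. We may therefore replace $\rho(y)$ and $\pi(y)$ by $\rho(x)$ and $\pi(x)$ in $P_1\ln f$. Using (16), we obtain a likely event $\mathcal E_1$, determined by blocks 4 and 5, such that

$$\mathbb E\Big[\mathbf 1_{\mathcal E_1}\big(\hat H_2(\mu_5\otimes\mu_5)+P_1\ln p-P_1\ln\pi\big)^2\Big]\lesssim\epsilon^4+\epsilon/n.\tag{20}$$

### B. The Pilot Near the Boundary

Let $\theta_r(x)=r^{-d}V(Q_r(x)\cap S)$, and let $\bar\pi_r(x)=r^{-d}P(Q_r(x))$.

**Lemma 4.** *For every dyadic $r$ and every $\lambda>0$,*

$$\int_S(1-\theta_r)\lesssim r,\qquad\int_S\min(1-\theta_r,\lambda)^2\lesssim r\lambda^{1+1/d}.$$

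*Proof.* Suppose that $S$ occupies a fraction $\theta\in(0,1)$ of a cube $Q$ of side $r$. The relative isoperimetric inequality [17, Ch. 3] states that

$$\big(r^d\min(\theta,1-\theta)\big)^{1-1/d}\le C_d\operatorname{Per}(S;\operatorname{int}Q).$$

For $d=1$, the left side is read as one. Since $\theta(1-\theta)^{1-1/d}\le\min(\theta,1-\theta)^{1-1/d}$, summing over cubes and using (a) gives

$$\int_{S\cap\{\theta_r<1\}}(1-\theta_r)^{1-1/d}\lesssim r.$$

Both claims follow, because $a\le a^{1-1/d}$ and $\min(a,\lambda)^2\le\lambda^{1+1/d}a^{1-1/d}$ for $0<a\le1$. ∎

**Lemma 5.** *There is a likely event $\mathcal E_2$, determined by blocks 4 and 5, on which $f_L/2\le q\le2f_U$ on $S$. Moreover, $\mathbb E[\mathbf 1_{\mathcal E_2}\|q-\pi\|_2^4]\lesssim\epsilon^4$.*

*Proof.* **Step 1: concentration of the collision counts.** Fix $b$ and $x\in S$, and write $U=U_b(x)$ and $r=r_b$. By construction,

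$$r\le t\le b,\qquad n^2b^dr^d\asymp\epsilon^{-2}.$$

By Lemma 1, it is likely that $P_4(U)\lesssim b^d$ and that $P_4(Q)\lesssim r^d+\Lambda/n$ for all $Q\in\mathcal D_r$.

We have $K_b(x)=P_5\phi$ for $\phi=r^{-d}\sum_{Q\subset U}P_4(Q)\mathbf 1_Q$. With $J=1+\Lambda/(nr^d)$, this function satisfies

$$\|\phi\|_\infty\lesssim J,\qquad\|\phi\|_2^2\lesssim Jb^d,\qquad J/(nb^d)\lesssim\Lambda\epsilon^2.$$

Conditionally on block 4, Lemma 1 shows that $|\xi_5\phi|\lesssim\Lambda\epsilon b^d$ is likely. Furthermore, $P\phi=P_4(\bar\pi_r\mathbf 1_U)$, to which (15) applies. Only polynomially many pairs $(b,U)$ occur. Hence it is likely that, for all of them,

$$K_b(x)=P(\bar\pi_r\mathbf 1_U)+O(\Lambda\epsilon b^d),\qquad P_5(U)=P(U)+O(\Lambda\epsilon b^d).\tag{21}$$

Since $U\supset B(x,b)$, condition (d) then gives $P_5(U)\asymp b^d$.

Put $\zeta(x)=t^{-d}|\xi_5(Q_t(x))|$. By (15), it is also likely that $\zeta\lesssim\sqrt\Lambda\,\epsilon$ on $S$. Let $\mathcal E_2$ be the event that this bound and (21) hold, and work on $\mathcal E_2$ from now on.

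**Step 2: each $q_b$ is a lower bound.** For $y\in U\cap S$, Hölder continuity gives $\bar\pi_r(y)=\theta_r(y)\pi(x)+O(b^s)$. Since $\epsilon\le b^s$, (21) yields

$$K_b(x)-\pi(x)P_5(U)=-\pi(x)\int_{U\cap S}(1-\theta_r)\pi+O(\Lambda b^{d+s}).$$

For large $N$, the penalty $\lambda_bb^d=\Lambda^2b^{d+s}$ exceeds the error term. Therefore

$$0\le\pi(x)-q_b(x)\lesssim\lambda_b+\Delta_b(x),\qquad\Delta_b(x):=b^{-d}\int_{U_b(x)\cap S}(1-\theta_{r_b}).\tag{22}$$

By Lemma 4, $\Delta_b\lesssim r_b/b^d$. Each point belongs to $3^d$ of the sets $U_b$, so the same lemma gives $\int_S\Delta_b\lesssim r_b$.

The first entry in (9) equals $\theta_t(x)\pi(x)+O(\epsilon+\zeta(x))$. With (22), this shows that $q\le\pi+o(1)$ uniformly on $S$. Taking $b\asymp\Lambda^{-3/s}$ in (22) shows that $q\ge\pi-o(1)$ uniformly on $S$. This proves the first claim.

**Step 3: the integrated error.** Put $\Gamma=\pi-\max_bq_b\ge0$. For $x\in S$, let $b$ be the smallest scale with $\Delta_b(x)\le\lambda_b$. Such a scale exists, because $\Delta_1\le3^d\le\lambda_1$.

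If $b=t$, then (22) gives $\Gamma(x)\lesssim\lambda_t$. If $b>t$, minimality gives

$$\Gamma(x)^2\lesssim\lambda_{b/2}^2\le\lambda_{b/2}\Delta_{b/2}(x).$$

From (9) we also have

$$q-\pi\lesssim\epsilon+\zeta,\qquad\pi-q\lesssim\min\{\Gamma,\ \epsilon+\zeta+1-\theta_t\}.$$

Together, these inequalities imply that on $S$,

$$(q-\pi)^2\lesssim\epsilon^2+\zeta^2+\min(1-\theta_t,\lambda_t)^2+\sum_b\lambda_b\Delta_b.$$

By Lemma 4, the third term has integral at most of order

$$t\lambda_t^{1+1/d}\le\Lambda^4\epsilon^{2+1/d}\lesssim\epsilon^2.$$

There are $O(\ln N)$ scales, so the fourth term has integral at most of order

$$\sum_b\lambda_br_b\le\Lambda^2t^{2+2s/d}\sum_bb^{s-1}\lesssim\Lambda^3t^{1+s+2s/d}\le\Lambda^3\epsilon^{2+2/d}\lesssim\epsilon^2.$$

Finally, $\int_S\zeta^2\le\Xi(\mathcal F)$ for the family $\mathcal F$ of nonempty sets $Q\cap S$, $Q\in\mathcal D_t$. Thus $\|q-\pi\|_2^2\lesssim\epsilon^2+\Xi(\mathcal F)$, and (16) completes the proof. ∎

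### C. The Marginal Entropy

Fix blocks 4 and 5 in $\mathcal E_2$. Put $\delta=t^2$ and $\bar\pi=\bar\pi_\delta$. Let $\Omega$ be the union of the cubes of $\mathcal D_\delta$ that meet $S$. On each of these cubes, $q$ is constant and $q\asymp1$. Hölder continuity and Lemma 4 give

$$\int_\Omega(\pi\mathbf 1_S-\bar\pi)^2\lesssim\delta^{2s}+\int_S(1-\theta_\delta)\lesssim\epsilon^4+t^2\lesssim\epsilon^2.\tag{23}$$

Substituting $P_i=P+\xi_i$ in (10), we get

$$\begin{aligned}\hat h_\pi+P_1\ln\pi={}&P\Big(\ln\frac\pi q+1-\frac\pi q\Big)+P\Big(\frac{\pi-\bar\pi}{q}\Big)\\&+\xi_1\ln\frac\pi q-(\xi_1+\xi_2)\Big(\frac{\bar\pi}q-1\Big)-\delta^{-d}\sum_{Q\subset\Omega}\frac{\xi_1(Q)\xi_2(Q)}{q(Q)}.\end{aligned}$$

We bound the five terms in turn.

- The first is $O(\|q-\pi\|_2^2)$.
- The second equals $\int_\Omega(\pi\mathbf 1_S-\bar\pi)^2/q$, which is $O(\epsilon^2)$ by (23).
- By Lemma 1 and (23), the third and fourth have second moments $O((\|q-\pi\|_2^2+\epsilon^2)/n)$.
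- For the fifth, apply Lemma 1 to block 1 and then to block 2. Its second moment is at most of order $n^{-1}\delta^{-d}\sum_Q\mathbb E\,\xi_2(Q)^2\lesssim t^{-2d}/n^2\asymp\epsilon^4$.

Averaging over blocks 4 and 5 with Lemma 5 gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_2}(\hat h_\pi+P_1\ln\pi)^2\big]\lesssim\epsilon^4+\epsilon^2/n.$$

Together with (20), this proves Proposition 1 for an unknown support, with $\mathcal E=\mathcal E_1\cap\mathcal E_2$. ∎

## Appendix D: Proof of Theorem 1

Since $\ln p$ is bounded, clipping $\tilde h$ to $[-N,N]$ does not increase its distance from $-P_1\ln p$. After clipping, the squared distance is $O(N^2)$. The complement of $\mathcal E$ therefore contributes $O(N^{-a})$ for every $a$. So does the passage from independent stationary blocks to the actual chain, which costs $O(N^2(1-\gamma)^\Lambda)$.

Define

$$h_N^*=-\frac1{N-1}\sum_{i=1}^{N-1}\ln p(Z_i).$$

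The average of the five numbers $-P_i\ln p$ differs from $h_N^*$ by $O(\Lambda/N)$. Applying Proposition 1 to each relabeling, we obtain

$$\mathbb E(\hat h-h_N^*)^2\lesssim\epsilon^4+\epsilon/N.\tag{24}$$

By (3),

$$(N-1)(h_N^*-\bar h)=\sum_{i=1}^{N-1}\kappa(Z_i)+G(X_1)-G(X_N).$$

The $\kappa(Z_i)$ are bounded martingale differences, and $\mathbb E\,\kappa(Z_i)^2=\sigma^2+O((1-\gamma)^{i-1})$. Hence

$$\mathbb E(h_N^*-\bar h)^2=\sigma^2/N+O(N^{-3/2}).$$

Since $\epsilon^4\asymp N^{-4s/(2s+d)}$, this and (24) prove (12).

If $s>d/2$, the right side of (24) is $o(1/N)$ uniformly, which gives the asymptotic risk. By the ergodic theorem, the average conditional variance of the $\kappa(Z_i)$ tends to $\sigma^2$. For bounded martingale differences this implies the central limit theorem [19, Cor. 3.1], and (24) transfers it to $\hat h$. ∎

## Appendix E: Proof of Theorem 2

### A. The Parametric Term

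We first prove (ii), using the usual perturbation of a Markov kernel [20].

Replace $\ln$ by a smooth function on $\mathbb R$ that agrees with it on $[f_L,f_U]$. This gives bounded extensions, with the smoothness in (c), of $\ln p$, of $h_p$, and of $G=h_p-\bar h+TG$. Hence $\kappa$ has such an extension. Since $\int p\kappa\,dy=0$, each $p_\tau$ with small $|\tau|$ is a kernel and satisfies the stated conditions.

We may assume that $\sigma>0$. Each step of the unperturbed chain contracts total variation by the factor $1-\gamma$, and the perturbation adds $O(|\tau|)$ per step. Therefore the laws of all the $X_i$ under $p_\tau$, and its stationary density $\pi_\tau$, are within $O(|\tau|)$ of $\pi$.

Using $h_p-\bar h=G-TG$ and the invariance of $\pi_\tau$,

$$\begin{aligned}\bar h_\tau-\bar h&=\int\pi_\tau\,\big[h_{p_\tau}-h_p+(T_\tau-T)G\big]\\&=\tau\iint\pi_\tau(x)\,p\,\kappa\,\big(-\ln p+G(y)\big)\,dy\,dx+O(\tau^2)=\tau\sigma^2+O(\tau^2).\end{aligned}$$

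The score is a sum of the martingale differences $\kappa(Z_i)/(1+\tau\kappa(Z_i))$. Thus the Fisher information is at most $N(\sigma^2+O(|\tau|))$.

The van Trees inequality [21] bounds the Bayes risk for $\tau$ from below by the reciprocal of the average Fisher information plus the information of the prior. The squared-cosine prior on $[-c/\sqrt N,c/\sqrt N]$ has information at most $10N/c^2$. Applying the inequality to the estimator $(\hat h-\bar h)/\sigma^2$ of $\tau$ shows that the lower limit in (14) is at least $\sigma^4/(\sigma^2+10/c^2)$. This proves (ii).

For the term $1/N$ in (i), fix a smooth $\psi$ with compact support in $(0,1)^d$, $\int\psi=0$ and $\int\psi^2=1$. Take $p(x,y)=1+a\psi(y)$ with a small constant $a>0$. Then $\sigma>0$, and the nearby kernels $p_\tau$ remain in the class. They all generate independent samples, so starting from $\pi_\tau$ instead of $\pi$ only adds $O(1)$ to the Fisher information. The preceding argument with $c=1$ gives the bound.

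### B. The Smoothness Term

We use the following form of Le Cam's method [22, Ch. 2]. Let $\mathbb P_0$ be the law of $N$ independent uniform points in $[0,1]^d$, whose entropy rate is zero. Suppose that every chain in a finite family has $\bar h\le-\Delta$, and that their uniform mixture $\bar{\mathbb P}$ satisfies $\chi^2(\bar{\mathbb P}\|\mathbb P_0)\le1$. Then every estimator has mean square error at least $\Delta^2/16$ under $\mathbb P_0$ or under some member of the family.

The family below adapts the random sign construction of [7], [23]. Let $m$ be the smallest even integer with $m\ge N^{1/(2s+d)}$. Cut the unit cube into $m^d$ cubes, and let $\psi_j$ be the translate of $\psi(m\,\cdot)$ to the $j$th cube. Let $J_-$ and $J_+$ index the cubes in the two halves determined by the first coordinate. For signs $\omega_{jl}$, define

$$p_\omega(x,y)=1+a\sum_{j\in J_-,\,l\in J_+}\omega_{jl}\psi_j(x)\psi_l(y),\qquad a=c\,m^{-s}.$$

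For a small constant $c$, these kernels satisfy Assumption 1. They are doubly stochastic, so their stationary law is uniform. Since $\iint(p_\omega-1)^2=a^2/4$, their entropy rates are at most $-c'a^2$ for a constant $c'>0$.

Let $I$ be the set of times at which the path moves from the first half to the second. The likelihood ratio with respect to $\mathbb P_0$ is $\prod_{i\in I}p_\omega(Z_i)$. Two such transitions never share a state. Under $\mathbb P_0$, conditionally on the sequence of halves, they are therefore independent and uniform on the product of the two halves.

With independent uniform sign arrays $\omega,\omega'$, it follows that

$$1+\chi^2=\mathbb E\Big(1+4a^2m^{-2d}\sum_{j,l}\omega_{jl}\omega'_{jl}\Big)^{|I|}\le\exp(2N^2a^4m^{-2d})\le e^{2c^4}.$$

Here we used $1+x\le e^x$, $\cosh x\le e^{x^2/2}$ and $|I|\le N$. For small $c$ we get $\chi^2\le1$, so the risk is $\gtrsim a^4\asymp N^{-4s/(2s+d)}$.

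This proves (i) for a known support. It also proves (i) for an unknown support when $s\le1$.

### C. The Support Term

It remains to prove a lower bound of order $N^{-4/(d+2)}$ for an unknown support and every $s>1$. For $d=1$, this is implied by the term $1/N$. Let $d\ge2$ and $m=\lceil16N^{2/(d+2)}\rceil$.

Arrange the $m^d$ grid cubes in $m^{d-1}$ parallel columns. Remove one uniformly chosen cube from each column, independently. Let $S_\omega$ be the union of the remaining closed cubes, and let the states be independent and uniform on $S_\omega$. The kernel is the constant $(1-1/m)^{-1}$, so (b) and (c) hold for large $N$. The entropy rate is $\ln(1-1/m)\le-1/m$.

The boundary of $S_\omega$ has surface measure at most $2d+2d\,m^{d-1}m^{1-d}=4d$, which gives (a). To check (d), let $x\in S_\omega$ and $r\le1$, and let $C$ be a large constant depending only on $d$.

- If $r\le C/m$, the retained cube containing $x$ fills a fixed fraction of $B(x,r)$.
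- If $r>C/m$, the ball contains a cubical block of $j^d$ grid cubes, with $j\ge2$ and $j\gtrsim rm$. At most $j^{d-1}$ of them have been removed.

Thus (d) holds with a constant $\alpha_d$ depending only on $d$.

For independent $\omega,\omega'$, let $Y$ be the number of columns in which they remove the same cube. Then $Y$ is binomial with mean $m^{d-2}$, and

$$V(S_\omega\cap S_{\omega'})=1-\frac2m+\frac{Y}{m^{d}}=\Big(1-\frac1m\Big)^2+\frac{Y-\mathbb EY}{m^{d}}.$$

Put $z=Nm^{-d}(1-1/m)^{-2}$. Since $d\ge2$, we have $z\le2Nm^{-d}\le1$. Therefore

$$1+\chi^2=\mathbb E\Big[\frac{V(S_\omega\cap S_{\omega'})}{(1-1/m)^2}\Big]^N\le\mathbb E\,e^{z(Y-\mathbb EY)}\le e^{m^{d-2}z^2}\le e^{4N^2m^{-d-2}}\le2.$$

Le Cam's bound gives a risk of at least $1/(16m^2)\asymp N^{-4/(d+2)}$. ∎
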